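# EXACT SOLUTION OF THE MONOTONE GENERALIZED LINEAR COMPLEMENTARITY PROBLEM WITH QUADRATICALLY MANY PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many projections are needed to solve the generalized linear complementarity problem (GLCP) exactly, when its polyhedral cone is accessible only through the projection operator. Arithmetic is exact, and only projections are counted. For a monotone GLCP over a cone defined by $s$ inequalities, we give a method which finds a solution, or proves that there is none, with at most $4s^2+4s+2$ projections. No dimension, condition number or error bound constant enters. We also prove that every deterministic method needs more than $\lfloor s/5\rfloor^2$ projections on some strongly monotone problem of dimension $O(s^3)$. Without monotonicity, a single negative eigenvalue can force exponentially many projections for a non-square problem.

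**AMS Subject Classification:** 90C33, 90C60, 65K15

**Key Words:** GLCP, projection-type method, polyhedral cone, finite convergence, oracle complexity

## 1. Introduction

Given $M,N\in R^{m\times n}$ and $p,q\in R^m$, put $F(x)=Mx+p$ and $G(x)=Nx+q$. Consider a polyhedral cone and its dual,
$$\mathcal K=\{v\in R^m\mid Av\ge0,\ Bv=0\},\qquad \mathcal K^0=\{A^\top\lambda+B^\top\mu\mid \lambda\ge0\},$$
where $A$ has rows $a_1,\dots,a_s$. The GLCP asks for a point $x^*\in R^n$ with
$$F(x^*)\in\mathcal K,\qquad G(x^*)\in\mathcal K^0,\qquad F(x^*)^\top G(x^*)=0.\tag{1.1}$$

Sun, Zhou and Ren [13] proposed a projection-type method for (1.1) and derived its linear convergence rate from an error bound. Their iteration never uses $A$ or $B$: the cone enters only through the projection $P_{\mathcal K}$. Their rate makes no use of the polyhedrality of $\mathcal K$ either, although several of their experiments end after a few steps with residual zero. This suggests a question. *Can (1.1) be solved exactly with a number of projections that depends only on the number of constraints of the cone?*

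To make the question precise, we call a *method* any procedure which knows $M,N,p,q$, evaluates $P_{\mathcal K}$ at adaptively chosen points, and has no other access to $\mathcal K$. Data are real numbers, arithmetic is exact, and only evaluations of $P_{\mathcal K}$ are counted.

The earlier results known to us involve further parameters. Linear rates of projection and splitting methods depend on error bound constants or condition numbers (see [6, 12, 13]). Active constraints are identified in finitely many steps under nondegeneracy [1], but the number of steps depends on the data. With a separation oracle, linear programs can be solved exactly with a number of calls depending on an encoding length [7], or, for real data, on a geometric condition number, as shown by Dadush, Végh and Zambelli [3]. Geometric probing [2, 4] gives purely combinatorial bounds, but it uses different probes and reconstructs a whole polytope. Its bounds involve the number of vertices, which can be exponential in the number of facets.

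In this paper, we answer the question for monotone problems. Let $Q(s)$ be the least number of projections with which a deterministic method can solve, or recognize as unsolvable, every monotone GLCP whose cone is defined by at most $s$ inequalities and no equations, in any dimension. We prove that
$$\lfloor s/5\rfloor^2<Q(s)\le4s^2+4s+2\qquad(s\ge5).\tag{1.2}$$
The upper bound follows from Theorem 4.3, which also allows equations. Its main tool is a stepsize rule for projecting onto a tangent cone without knowing the distance to the inactive constraints. The lower bound is Theorem 5.3. Section 6 shows that monotonicity cannot be dropped.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and we identify linear forms with vectors. The span of the rows of $A$ and $B$ is denoted by $\mathcal R$, and $r=\dim\mathcal R$. We put $\mathcal Z=\mathcal R\cap\operatorname{span}\mathcal K$. The line spanned by $d$ is written $Rd$.

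## 2. Preliminary

This section collects the facts about projections that we need, and reduces the GLCP to membership tests. The following assumption is in force until the end of Section 4.

**Assumption 2.1.** The problem is monotone, that is, $\langle Mx,Nx\rangle\ge0$ for all $x\in R^n$.

This is weaker than the strong monotonicity inequality (2.2) on which the analysis in [13] rests. We assume nothing about the shape or rank of $M$, or about solvability.

**Lemma 2.1.** (see [5]) *Let $\mathcal C$ be a closed convex cone. Then $P_{\mathcal C}$ is nonexpansive, and $y=P_{\mathcal C}(z)$ if and only if*
$$y\in\mathcal C,\qquad y-z\in\mathcal C^0,\qquad\langle y,y-z\rangle=0.$$

Since $\mathcal K^0\subset\mathcal R$, the projection $P_{\mathcal K}$ maps $\mathcal R$ into $\mathcal K\cap\mathcal Z$.

For $y\in\mathcal K$, let $I(y)=\{i\mid\langle a_i,y\rangle=0\}$, and put
$$\begin{aligned}
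\mathcal T(y)&=\{d\mid Bd=0,\ \langle a_i,d\rangle\ge0\text{ for }i\in I(y)\},\\
\mathcal L(y)&=\{d\mid Bd=0,\ \langle a_i,d\rangle=0\text{ for }i\in I(y)\},\\
\mathcal N(y)&=\mathcal K^0\cap y^\perp=\Big\{\sum_{i\in I(y)}\lambda_ia_i+B^\top\mu\ \Big|\ \lambda\ge0\Big\}.
\end{aligned}$$
Thus $\mathcal N(y)$ is the dual of the tangent cone $\mathcal T(y)$, and it is orthogonal to $\mathcal L(y)$.

For a polyhedral cone $\mathcal C$, consider the convex quadratic program
$$\mathrm{QP}(\mathcal C):\qquad\min\ \langle F(x),G(x)\rangle\quad\text{subject to}\quad F(x)\in\mathcal C,\ G(x)\in\mathcal C^0.$$
Its objective is nonnegative on the feasible set. By the Frank–Wolfe theorem (see [5]), it has a minimizer whenever it is feasible. Hence it has one of the following two *certificates*.

(i) If it is infeasible, Farkas' lemma gives $\mu\in\mathcal C^0$ and $v\in\mathcal C$ with
$$M^\top\mu+N^\top v=0,\qquad\langle\mu,p\rangle+\langle v,q\rangle<0.$$

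(ii) Otherwise, there are a feasible $x$ and multipliers $\mu\in\mathcal C^0$, $v\in\mathcal C$ with
$$M^\top G(x)+N^\top F(x)=M^\top\mu+N^\top v,\qquad\langle\mu,F(x)\rangle=\langle v,G(x)\rangle=0.$$

Conversely, (i) proves infeasibility, and by convexity (ii) proves that $x$ is optimal. The *test points* of a certificate are $v$ in case (i), and $v$ and $F(x)$ in case (ii). They belong to $\mathcal C$.

**Lemma 2.2.** *Let $\mathcal C\supset\mathcal K$. If the test points of a certificate for $\mathrm{QP}(\mathcal C)$ belong to $\mathcal K$, then this certificate either gives a solution of (1.1) or proves that there is none.*

*Proof.* Since $\mathcal C^0\subset\mathcal K^0$, it is also a certificate for $\mathrm{QP}(\mathcal K)$. The solutions of (1.1) are exactly the feasible points of $\mathrm{QP}(\mathcal K)$ with objective value zero. □

## 3. Projection onto a Tangent Cone

For $y\in\mathcal K$ and all sufficiently small $\varepsilon>0$, we have
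$$P_{\mathcal K}(y+\varepsilon u)=y+\varepsilon P_{\mathcal T(y)}(u).$$
A method does not know how small $\varepsilon$ must be, and repeated halving may take arbitrarily long. In this section, we choose $\varepsilon$ so that the total number of failed trials is bounded.

The following procedure keeps a finite list $\mathcal Y$. The list is initially empty and is preserved from one call to the next.

**Procedure 3.1.** The input is a pair $(y,u)$ with $y\in\mathcal K\cap\mathcal Z$ and $u\in\mathcal Z$.

*Step 1.* Choose $\varepsilon>0$ such that
$$\varepsilon\|u\|<\operatorname{dist}(y,\operatorname{span}\mathcal Y')\tag{3.1}$$
for every subset $\mathcal Y'\subset\mathcal Y$, including the empty one, whose span does not contain $y$.

*Step 2.* Compute $y'=P_{\mathcal K}(y+\varepsilon u)$. Put $d=(y'-y)/\varepsilon$ and $\nu=d-u$.

*Step 3.* If $\langle\nu,y\rangle=0$, return $d$, $\nu$ and $y^+=y+y'$. Otherwise the trial *fails*: add $y'$ to $\mathcal Y$ and go to Step 1.

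**Lemma 3.1.** *The returned vectors belong to $\mathcal Z$, and $y^+\in\mathcal K$. Moreover,*
$$d\in\mathcal T(y),\qquad\nu\in\mathcal N(y),\qquad\langle d,\nu\rangle=0,\tag{3.2}$$
*so that $d=P_{\mathcal T(y)}(u)$, and*
$$I(y^+)\subset I(y),\qquad\mathcal L(y)+Rd\subset\mathcal L(y^+),\qquad\mathcal N(y^+)=\mathcal N(y)\cap d^\perp.\tag{3.3}$$

*Proof.* Since $y+\varepsilon u\in\mathcal R$, we have $y'\in\mathcal K\cap\mathcal Z$. This gives the first assertions and $d\in\mathcal T(y)$. By Lemma 2.1, $\nu\in\mathcal K^0$ and $\langle\nu,y'\rangle=0$. Together with $\langle\nu,y\rangle=0$, this proves (3.2).

An element of $\mathcal K^0$ is orthogonal to $y+y'$ if and only if it is orthogonal to both $y$ and $y'$, that is, to both $y$ and $d$. This applies in particular to each $a_i$, and (3.3) follows. □

**Theorem 3.2.** *Let $r\ge1$. In any sequence of calls of Procedure 3.1, at most $s(r-1)$ trials fail in total.*

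*Proof.* For each nonzero row $a_i$, let
$$D_i=\operatorname{span}\{v\in\mathcal Y\mid\langle a_i,v\rangle=0\}.$$
This is a subspace of $\mathcal R\cap a_i^\perp$, so its dimension is at most $r-1$.

Consider a failed trial, and write $\nu=A^\top\lambda+B^\top\mu$ with $\lambda\ge0$. Since $\langle\nu,y\rangle>0$, some index $i$ satisfies $\lambda_i>0$ and $\langle a_i,y\rangle>0$. In particular, $y\notin D_i$. Since $\langle\nu,y'\rangle=0$, we also have $\langle a_i,y'\rangle=0$.

Before $y'$ is added to the list, nonexpansiveness and (3.1) give
$$\|y'-y\|\le\varepsilon\|u\|<\operatorname{dist}(y,D_i).$$
Thus $y'\notin D_i$, and adding $y'$ to $\mathcal Y$ increases $\dim D_i$. The sum of these dimensions never exceeds $s(r-1)$. □

**Remark 3.1.** Charging a probe to a facet on which it lands is familiar from geometric probing [2, 4]. Here the method does not know which points of $\mathcal Y$ lie on which facet, so (3.1) guards against all possibilities. This may involve exponentially many subsets, and we make no claim of polynomial running time.

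## 4. Algorithm and Finite Convergence

We now describe the method. Its outer loop is constraint generation in the manner of Kelley [8]. A projection returns only an unknown combination of the rows of $A$ and $B$, and there are infinitely many such combinations. We therefore refine each cut until it agrees, up to a positive factor, with a single row on the subspace explored so far.

The method keeps two subspaces $S\subset\mathcal Z$ and $E\subset\mathcal K^\perp$. They are orthogonal, and both lie in $\mathcal R$. It also keeps a list of *records* $(b_j,y_j,V_j,w_j)$. Here $b_j$ is a fixed vector, $y_j\in\mathcal K\cap\mathcal Z$, $V_j$ is a subspace, and
$$b_j,w_j\in S,\qquad V_j\subset S\cap\mathcal L(y_j),\qquad0\ne w_j\in\mathcal N(y_j),\qquad b_j+w_j\in V_j.\tag{4.1}$$
A record is *complete* if $S=V_j+Rw_j$. It may become incomplete again when $S$ grows.

To *accept* an output $(d,\nu,y^+)$ of Procedure 3.1 for record $j$ means to set
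$$y_j:=y^+,\qquad V_j:=V_j+Rd,\qquad S:=S+Rd.$$

**Algorithm 4.1.**

*Initial Step.* Set $S=E=\{0\}$. The list of records is empty.

*Step 1.* While some record $j$ is incomplete, refine it as follows.

(a) Choose a nonzero $u\in S$ orthogonal to $V_j+Rw_j$. Call Procedure 3.1 with $(y_j,u)$. If it returns $d=0$, replace $u$ by $-u$ and call it again. Accept the last output.

(b) Call Procedure 3.1 with $(y_j,b_j)$, accept the output, and set $w_j:=\nu$.

*Step 2.* Find a certificate for $\mathrm{QP}(\mathcal C)$, where
$$\mathcal C=\{v\in E^\perp\mid\langle w_j,v\rangle\ge0\text{ for all }j\}.$$
Project its test points onto $\mathcal K$. If they all belong to $\mathcal K$, stop and apply Lemma 2.2. Otherwise, take a test point $v\notin\mathcal K$ and put $w=P_{\mathcal K}(v)-v$.

*Step 3.* If $w\in S+E$, go to Step 4. Otherwise, let $u$ be the component of $w$ orthogonal to $S+E$, and compute $P_{\mathcal K}(u)$ and $P_{\mathcal K}(-u)$. If both vanish, set $E:=E+Ru$. If one of them, say $d$, is nonzero, set $S:=S+Rd$. Go to Step 1.

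*Step 4.* Create a new record $k$ with $b_k=P_S(v)$, $y_k=0$ and $V_k=\{0\}$. Perform Step 1(b) for it, and go to Step 1.

We first check that the steps are well defined and make progress.

**Lemma 4.1.** *The inclusions $S\subset\mathcal Z$ and $E\subset\mathcal K^\perp$ and the relations (4.1) hold after each refinement and each step. Every refinement of record $j$ increases $\dim V_j$, and every update in Step 3 increases $\dim(S+E)$.*

*Proof.* Consider Step 1(a). If both calls returned $d=0$, then $\pm u\in\mathcal K^0$, and so $u\perp\mathcal K$. This is impossible, because $0\ne u\in\operatorname{span}\mathcal K$. Hence the accepted $d$ is nonzero. By (3.2), $\langle d,u\rangle=\|d\|^2>0$, so $d$ lies outside the old $V_j$.

We claim that $b_j\notin\mathcal T(y^+)$. The vectors $w_j$ and $\nu$ are orthogonal to the old $V_j$, which contains $b_j+w_j$. Using $\nu=d-u$ and $u\perp w_j$, we obtain
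$$\langle w_j,b_j\rangle=-\|w_j\|^2<0,\qquad\langle\nu,b_j\rangle=-\langle\nu,w_j\rangle=-\langle d,w_j\rangle.\tag{4.2}$$
By (3.2), $\langle d,w_j\rangle\ge0$. If this number is zero, then $w_j\in\mathcal N(y^+)$ by (3.3). If it is positive, then $\nu\in\mathcal N(y^+)$ is negative on $b_j$. In both cases some element of $\mathcal N(y^+)$ is negative on $b_j$, which proves the claim.

It follows that Step 1(b) returns $\nu\ne0$. Since $b_j+\nu=d$ for that call, Lemma 3.1 gives (4.1).

In Step 3, we have $u\in\mathcal R$. If both projections vanish, then $u\in\mathcal K^\perp$. A nonzero projection $d$ belongs to $\mathcal Z$ and satisfies $|\langle d,u\rangle|=\|d\|^2>0$, so $d\notin S+E$.

In Step 4, we have $v\perp E$ and $w\in S+E$. Therefore
$$\langle w,b_k\rangle=\langle w,v\rangle=-\|w\|^2<0.$$
As $w\in\mathcal K^0$, this shows that $b_k\notin\mathcal K=\mathcal T(0)$. Step 1(b) then establishes (4.1) as before. □

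**Lemma 4.2.** *At most $s$ records are created.*

*Proof.* Associate with record $j$ the set
$$J_j=\{i\in I(y_j)\mid\langle a_i,b_j\rangle<0\}.$$
It is nonempty, because $w_j\in\mathcal N(y_j)$, $\langle w_j,b_j\rangle<0$ and $Bb_j=0$. By (3.3), it can only shrink as the algorithm proceeds.

Suppose that record $k$ is being created from the test point $v$, and let $j<k$. At this moment record $j$ is complete. Hence $b_k\in V_j+\alpha w_j$, where
$$\alpha=\frac{\langle w_j,b_k\rangle}{\|w_j\|^2}=\frac{\langle w_j,v\rangle}{\|w_j\|^2}\ge0.$$
For $i\in J_j$, the row $a_i$ vanishes on $V_j$, and so
$$\langle a_i,b_k\rangle=\alpha\langle a_i,w_j\rangle=-\alpha\langle a_i,b_j\rangle\ge0.$$
Thus $i\notin J_k$. The sets $J_j$ therefore remain pairwise disjoint nonempty subsets of $\{1,\dots,s\}$. □

**Theorem 4.3.** *Under Assumption 2.1, Algorithm 4.1 finds an exact solution of (1.1), or proves that there is none, after at most*
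$$4(s+1)r+2$$
*projections onto $\mathcal K$. It does not need to know $s$ or $r$.*

*Proof.* By Lemma 4.1, we always have $\mathcal C\supset\mathcal K$, so the output is correct by Lemma 2.2. If $r=0$, then $\mathcal K=R^m$, and the algorithm stops after at most two projections.

Let $r\ge1$. There are at most $r$ updates in Step 3, which use at most $2r$ projections. By Lemma 4.2, Step 2 is performed at most $s+r+1$ times, with at most two projections each time.

Since $0\ne w_j\perp V_j$, we have $\dim V_j\le r-1$. Each record is therefore refined at most $r-1$ times, and accounts for at most $1+3(r-1)$ successful trials of Procedure 3.1. By Theorem 3.2, at most $s(r-1)$ trials fail. The total is at most
$$2r+2(s+r+1)+s(3r-2)+s(r-1)=4(s+1)r+2-s.\qquad\square$$

If there are no equations, then $r\le s$, and we obtain the upper bound in (1.2).

**Remark 4.1.** We have $P_{\mathcal K^0}(z)=z+P_{\mathcal K}(-z)$. Exchanging $F$ and $G$ shows that $4s^2+4s+2$ projections also suffice for cones generated by $s$ vectors, however many facets they have.

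## 5. Optimality of the Quadratic Bound

In this section, we construct the cone while the method runs. This way of arguing, and the device of choosing new directions orthogonal to everything seen so far, go back to Nemirovsky and Yudin [9]. The additional point here is that a single inequality can withstand a number of queries proportional to $s$.

Let $\mathcal C$ be a cone defined by linearly independent homogeneous inequalities. Suppose that these include $y_i\ge0$ for $i\in U$, where the $y_i$ are distinct coordinates, and one more inequality $\sigma\ge0$. In the span of the defining forms, take the basis dual to these forms. Let $g_i$ and $e$ be its members corresponding to $y_i$ and $\sigma$. Then
$$\mathcal C=\mathcal D+\operatorname{cone}\{e,\ g_i\ (i\in U)\},$$
where $\mathcal D$ is the face on which $\sigma$ and these $y_i$ vanish. For $\gamma\in R^U_+$, put
$$\mathcal C(\gamma)=\Big\{v\in\mathcal C\ \Big|\ \sigma(v)\ge\sum_{i\in U}\gamma_iy_i(v)\Big\}=\mathcal D+\operatorname{cone}\{e,\ g_i+\gamma_ie\ (i\in U)\}.$$
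The next lemma shows that a query can be answered after fixing at most two of the numbers $\gamma_i$.

**Lemma 5.1.** *Let $|U|\ge3$, and let $L\ge1$ be an upper bound for $\sqrt{|U|}$, for $\|\sigma\|$, and for all $\|g_i-g_k\|$. Let $H\ge1$ and $\Theta=48HL^6$. For every $z$, one of the following holds.*

(a) *For some $i_0\in U$, the point $P_{\mathcal C(\gamma)}(z)$ is the same for all $\gamma$ with $\gamma_{i_0}=0$ and the other entries in $[0,H]$.*

(b) *For some distinct $i_0,i_1\in U$, it is the same for all $\gamma$ with $\gamma_{i_0}=0$, $\gamma_{i_1}=\Theta$ and the other entries in $[2\Theta,\infty)$.*

*Proof.* Put $\mathcal C_i=\mathcal D+\operatorname{cone}\{e,g_i\}$, and choose $i_0$ minimizing $\operatorname{dist}(z,\mathcal C_i)$. Let
$$v^0=P_{\mathcal C_{i_0}}(z),\qquad\rho=z-v^0,\qquad\alpha=\max_{k\in U}\langle\rho,g_k\rangle.$$
The form $\rho$ is nonpositive on $\mathcal C_{i_0}$ and vanishes at $v^0$. If $\alpha\le0$, it is nonpositive on $\mathcal C$, and (a) holds with projection $v^0$.

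Suppose that $\alpha=\langle\rho,g_{i_1}\rangle>0$, so that $i_1\ne i_0$. Put $\theta=y_{i_0}(v^0)$. If $\theta=0$, then $v^0\in\mathcal C_{i_1}$, and a small move along $g_{i_1}$ contradicts the choice of $i_0$. Hence $\theta>0$ and $\langle\rho,g_{i_0}\rangle=0$. The point $v^0+\theta(g_{i_1}-g_{i_0})$ lies in $\mathcal C_{i_1}$, so it is no closer to $z$ than $v^0$ is. This gives
$$\theta\ge2\alpha/L^2.\tag{5.1}$$

Put $Y=\sum_{k\in U\setminus\{i_0\}}y_k$. Let $\mathcal C'$ be any closed convex cone with $\mathcal C_{i_0}\subset\mathcal C'\subset\mathcal C$, and let $v=P_{\mathcal C'}(z)$. From $\langle z-v,v^0-v\rangle\le0$ and $Y(v^0)=0$, we get
$$\|v-v^0\|^2\le\langle\rho,v\rangle\le\alpha Y(v)\le\alpha L\|v-v^0\|.\tag{5.2}$$
Consequently,
$$Y(v)\le L^2\alpha,\qquad|\sigma(v)-\sigma(v^0)|\le L^2\alpha.\tag{5.3}$$

If $\sigma(v^0)\ge2HL^2\alpha$, take $\mathcal C'=\mathcal C$. By (5.3), $\sigma(v)\ge HY(v)$. Thus $v\in\mathcal C(\gamma)\subset\mathcal C$ for every $\gamma$ described in (a), and (a) holds.

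Otherwise, take $\mathcal C'=\mathcal C_{i_0}+\operatorname{cone}\{g_{i_1}+\Theta e\}$. Then
$$\Theta Y(v)\le\sigma(v)\le3HL^2\alpha,$$
and (5.2) gives $\|v-v^0\|\le\alpha/(4L^2)$. By (5.1), $y_{i_0}(v)>0$. Hence $\rho'=z-v$ is orthogonal to $g_{i_0}$, and for every $k\in U$,
$$|\langle\rho'-\rho,g_k\rangle|=|\langle v^0-v,g_k-g_{i_0}\rangle|\le\alpha/4.$$
Since $\langle\rho',g_{i_1}+\Theta e\rangle\le0$, it follows that $\Theta\langle\rho',e\rangle\le-3\alpha/4$. Whenever $\gamma_k\ge2\Theta$, we therefore have
$$\langle\rho',g_k+\gamma_ke\rangle\le5\alpha/4-3\alpha/2<0.$$
For every $\gamma$ described in (b), the form $\rho'$ is thus nonpositive on $\mathcal C(\gamma)$ and vanishes at $v\in\mathcal C(\gamma)$. Lemma 2.1 gives (b). □

We next arrange $\ell$ such inequalities so that they must be explored one after another. Fix $\ell\ge1$, and put $d=3\ell$. For $C\ge1$, define
$$\Phi_0(C)=C+1,\qquad\Phi_k(C)=\Phi_{k-1}\big(C+96(2dC)^6\,\Phi_{k-1}(C)\big).\tag{5.4}$$
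By induction, $\Phi_k(C)\ge C+1$. Put $C_1=1$, $C_{j+1}=\Phi_\ell(C_j)$ and $\Lambda=C_{\ell+1}$.

**Example 5.1.** Let $m=n=3\ell+2\ell^3$, and write $x=(y,x^1,\dots,x^{2\ell})$ with $y\in R^d$ and $x^h\in R^{\ell^2}$. The parameters of the cone are unit vectors $e_1,\dots,e_{2\ell}\in R^{\ell^2}$, vectors $c_1,\dots,c_\ell\in[0,\Lambda]^d$, and indices $\pi_1,\dots,\pi_{\ell-1}\in\{1,\dots,d\}$. Put
$$\eta_j=\langle e_{2j-1},x^{2j-1}\rangle,\qquad\zeta_j=\langle e_{2j},x^{2j}\rangle,\qquad\sigma_j=\zeta_j-\eta_j+\eta_1-\langle c_j,y\rangle.$$
For $1\le j\le\ell$, let $\mathcal K_j$ be defined by
$$\begin{gathered}
y\ge0,\qquad\eta_1\ge\Lambda\sum_iy_i,\qquad\sigma_h\ge0\quad(1\le h\le j),\\
\eta_{h+1}\ge d\Lambda\,(y_{\pi_h}-\sigma_h)\quad(1\le h<j).
\end{gathered}\tag{5.5}$$
The cone of the example is $\mathcal K=\mathcal K_\ell$, which has $5\ell$ inequalities.

Apart from $y\ge0$, there is one inequality for each block $x^h$. It has the form $\langle e_h,x^h\rangle\ge\lambda_h$, where $\lambda_h$ is a linear function of $y$ and the earlier blocks. In particular, the inequalities are linearly independent.

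We take $M=I$ and $p=0$, and we let $G$ be the gradient of
$$\tfrac12\|y-\mathbf 1\|^2+\tfrac12\sum_{h=1}^{2\ell}\delta^h\|x^h\|^2,\tag{5.6}$$
where $\delta>0$ and $\mathbf 1=(1,\dots,1)^\top$. Thus $N$ is diagonal and positive definite, and the unique solution of (1.1) is the minimizer of (5.6) on $\mathcal K$.

Let $\bar x$ be the point obtained by setting $y=\mathbf 1$ and then, successively, $x^h=\lambda_he_h$. At this point,
$$\eta_j=d\Lambda,\qquad\sigma_j=0,\qquad\zeta_j=\langle c_j,\mathbf 1\rangle\qquad(1\le j\le\ell).\tag{5.7}$$
In particular, every $\lambda_h$ is nonnegative at $\bar x$.

**Lemma 5.2.** *There is a $\delta>0$, depending only on $\ell$, such that for all parameters the solution of Example 5.1 is within distance $1/4$ of $\bar x$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\delta\to0$. By compactness, we may assume that their parameters converge, and then so do their points $\bar x$. Comparing the minimizer with $\bar x$ gives $\|y-\mathbf 1\|^2=O(\delta)$.

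Suppose that $y$ and the blocks of the minimizer before $x^h$ converge to those of $\lim\bar x$. Keep them, and replace each $x^g$ with $g\ge h$, successively, by $\max\{0,\lambda_g\}e_g$. This gives a bounded sequence of feasible points. Comparing objective values, we obtain
$$\|x^h\|^2\le\max\{0,\lambda_h\}^2+O(\delta).$$
Also $\langle e_h,x^h\rangle\ge\lambda_h$, and $\lambda_h$ has a nonnegative limit. Hence $x^h-\lambda_he_h\to0$. By induction, the minimizers converge to $\lim\bar x$, which is a contradiction. □

**Theorem 5.3.** *For every $\ell\ge1$, there are a positive definite diagonal matrix $N$ of order $3\ell+2\ell^3$ and a vector $q$ with the following property. For $M=I$ and $p=0$, no deterministic method solves (1.1) with at most $\ell^2$ projections for all cones defined by $5\ell$ inequalities.*

*Proof.* Use Example 5.1 with $\delta$ from Lemma 5.2. We may assume that the method makes exactly $\ell^2$ queries. We answer them in $\ell$ rounds of $\ell$ queries each.

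During round $j$, some entries of $c_j$ are *free* in a common interval $[\underline c,\overline c]$, and all other parameters of $\mathcal K_j$ are fixed. We maintain two conditions.

(I) For every choice of the free entries, all answers given so far are the projections of the corresponding queries onto $\mathcal K_j$.

(II) If $k$ queries remain in the round, there is a $C\ge1$ which bounds $\underline c$ and all fixed entries of $c_1,\dots,c_j$, and which satisfies $\overline c\ge\Phi_k(C)$.

At the end of round $j$, we shall fix $c_j$ and an index $\pi_j$ such that
$$\sigma_j\ge y_{\pi_j}\quad\text{at every answer given so far.}\tag{5.8}$$

*Start of a round.* There are fewer than $\ell^2$ earlier answers. Choose $e_{2j-1}$ and $e_{2j}$ orthogonal to the corresponding blocks of all of them. Fix the entries of $c_j$ with indices $\pi_1,\dots,\pi_{j-1}$ at zero. Let the other entries, of which there are at least $2\ell+1$, be free in $[0,C_{j+1}]$. Then (II) holds with $C=C_j$.

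For $j=1$, condition (I) is empty. For $j>1$, each earlier answer has $\eta_j=\zeta_j=0$. It satisfies the inequality for $\eta_j$ by (5.8) for the previous round. It also satisfies
$$\sigma_j=\eta_1-\langle c_j,y\rangle\ge\eta_1-\Lambda\sum_iy_i\ge0.$$
Thus it belongs to $\mathcal K_j\subset\mathcal K_{j-1}$, and it is still the correct projection. This proves (I).

*Answering a query.* Let $U$ be the set of free indices; the count below shows that $|U|\ge3$. Let $\mathcal C$ be the cone $\mathcal K_j$ with all free entries equal to $\underline c$, and let $\sigma=\sigma_j$. Raising the free entries by $\gamma$ gives $\mathcal C(\gamma)$.

For $i\in U$, the $y$-part of $g_i$ is the $i$-th unit vector. Since $i\notin\{\pi_1,\dots,\pi_{j-1}\}$, its other components are
$$\eta_1=\Lambda,\qquad\zeta_1=c_{1,i},\qquad\eta_h=0,\qquad\zeta_h=c_{h,i}-\Lambda\qquad(2\le h\le j).$$
The constant $\Lambda$ cancels in differences, so $\|g_i-g_{i'}\|\le2+\ell C$ for $i,i'\in U$. Also $\|\sigma\|\le3+dC$. We may therefore apply Lemma 5.1 with $L=2dC$ and $H=\Phi_{k-1}(C)$. By (II) and (5.4),
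$$\overline c\ge\Phi_{k-1}(C+2\Theta)>C+2\Theta.$$

In case (a), fix entry $i_0$ at $\underline c$, and replace the interval by $[\underline c,\underline c+H]$. In case (b), fix entries $i_0$ and $i_1$ at $\underline c$ and $\underline c+\Theta$, replace the interval by $[\underline c+2\Theta,\overline c]$, and replace $C$ by $C+2\Theta$. In either case, answer with the common projection given by the lemma.

The new values and the new interval lie in the old interval. Conditions (I) and (II) are preserved, and at most two entries have been fixed.

*End of a round.* After $\ell$ queries, some index $\pi_j$ is still free, and $\overline c\ge\underline c+1$ by (II). Fix all free entries at $\underline c$. By (I), every answer would remain correct, and hence feasible, if $c_{j,\pi_j}$ were raised by one. This proves (5.8).

After round $\ell$, the same observation gives two cones consistent with all the answers, whose parameters differ only by one in the entry $c_{\ell,\pi_\ell}$. By (5.7) and Lemma 5.2, their solutions are at distance at least $1/2$. The method returns the same point for both, so it fails on one of them. □

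This completes the proof of (1.2).

**Remark 5.1.** The proof concerns deterministic methods, and its matrix $N$ is very ill-conditioned. We do not know whether a quadratic number of projections is necessary for randomized methods, for uniformly well-conditioned matrices, or in dimension $O(s)$.

## 6. An Example without Monotonicity

Finally, we show that Theorem 4.3 can fail badly with one negative eigenvalue. Pardalos and Vavasis [10] proved that one negative eigenvalue makes quadratic programming NP-hard. The bound below is unconditional and concerns projections. It uses the classical tent-map expansion of a parabola, in the form employed by Yarotsky [14].

**Example 6.1.** Let $k\ge2$ and $\theta=4^{-k}/2$. For $z=(z_0,\dots,z_k)$, put $f(z)=z_0-\sum_{i=1}^k4^{-i}z_i$, and let
$$\mathcal K_*=\{(h,z)\in R^{k+2}\mid0\le z_i\le2z_{i-1},\ z_i\le2h-2z_{i-1}\ \ (1\le i\le k)\}.$$
For real $a$, define the linear form
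$$\psi_a(h,z)=f(z)-2az_0+(a^2-\theta)h.$$
For each of the $2^{k-1}$ odd multiples $a$ of $2^{-k}$ in $(0,1)$, let $\mathcal K_a=\mathcal K_*\cap\{\psi_a\ge0\}$. This cone is defined by $3k+1$ inequalities.

For $x=(x_0,\dots,x_k)$, define $F$ and $G$ by
$$F(x)=(1,x),\qquad\langle G(x),(h,z)\rangle=f(z)-2x_0z_0+(f(x)-2\theta)h.$$
Then $M$ has full column rank, $m=n+1$, and $\langle Mx,Nx\rangle=-2x_0^2$.

**Theorem 6.1.** *In Example 6.1, the GLCP is solvable over every $\mathcal K_a$. Any method, possibly randomized, which uses at most $T$ projections has success probability at most $(T+1)/2^{k-1}$ on one of these cones.*

*Proof.* Every nonzero point of $\mathcal K_*$ is a positive multiple of a point $(1,z)$ with $z\in[0,1]^{k+1}$. Let $\tau(u)=2\min\{u,1-u\}$. For such a point, $0\le z_i\le\tau(z_{i-1})\le1$, and therefore
$$4z_{i-1}(1-z_{i-1})=\tau(z_{i-1})\big(2-\tau(z_{i-1})\big)\ge z_i+z_i(1-z_i).$$
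Iterating gives $f(z)\ge z_0^2$. For each multiple $b$ of $2^{-k}$ in $[0,1]$, equality holds at the point $z^b$ given by $z_0=b$ and $z_i=\tau(z_{i-1})$, since then $z_k\in\{0,1\}$.

We have $\langle F(x),G(x)\rangle=2(f(x)-x_0^2-\theta)$. Whenever this vanishes, $G(x)=\psi_{x_0}$. On the segment from $z^a$ to $(a,0,\dots,0)$, the function $f$ runs from $a^2$ to $a\ge a^2+\theta$. The point $x$ of this segment with $f(x)=a^2+\theta$ satisfies $\psi_a(F(x))=0$ and $G(x)=\psi_a$. Hence it solves the GLCP over $\mathcal K_a$.

Next, $\psi_a(1,z^b)=(b-a)^2-\theta$, so $\mathcal K_a$ contains $(1,z^b)$ for all grid points $b\ne a$. Any solution over $\mathcal K_a$ must therefore satisfy $(b-x_0)^2\ge\theta>4^{-k-1}$ for these $b$. Thus $a$ is the unique grid point nearest to $x_0$, and the solution sets for different $a$ are disjoint.

The sets $\mathcal K_*\setminus\mathcal K_a$ are also disjoint, because $\psi_a(1,z)<0$ implies $|z_0-a|<2^{-k}$. Moreover, a projection onto $\mathcal K_*$ which belongs to $\mathcal K_a$ is also the projection onto $\mathcal K_a$.

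Run a deterministic method on $\mathcal K_*$ for at most $T$ queries. For all but at most $T$ values of $a$, its run on $\mathcal K_a$ is identical, and the common output is correct for at most one of these values. So the method succeeds on at most $T+1$ cones. Averaging over $a$ and over the random choices, as in Yao's principle (see [11]), gives the assertion for randomized methods. □
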